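# Constrained Reinforcement Learning with General Parameterization Takes $\tilde\Theta(\mathrm d\,\mu_F^{-3/2}\epsilon^{-2})$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted constrained MDPs (CMDPs) whose policies have $\mathrm d$ parameters, scores bounded by $G$, and Fisher matrices at least $\mu_FI$. Mondal and Aggarwal reach an $\epsilon$ optimality gap and $\epsilon$ constraint violation with $\tilde{\mathcal O}(\epsilon^{-2})$ samples. Their bound hides a factor $\mathrm d^2\kappa^7$, where $\kappa=G^2/\mu_F\ge \mathrm d$. For a fixed discount factor and polynomially small $\epsilon$, we show that the optimal factor is $\mathrm d\kappa^{3/2}$ up to logarithms. The lower bound holds for every algorithm, even one that knows the policy class and has a generative model. The matching algorithm uses resets to visited states, and it also improves the $\kappa^3$ factor known for unconstrained problems. Both bounds impose the usual compatibility assumption only on policies at least as good as the initial one, since its global version makes the problem trivial.

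## 1 Introduction

In a CMDP, an agent maximizes a discounted reward while keeping a second discounted quantity above a threshold. When the state space is large, the agent searches over a parameterized family of policies. For this setting, the Primal-Dual Accelerated Natural Policy Gradient (PD-ANPG) algorithm of Mondal and Aggarwal [1] has sample complexity $\tilde{\mathcal O}(\epsilon^{-2})$.

This rate does not say what replaces the size of the state space. That role is played by the dimension $\mathrm d$ and the Fisher condition number $\kappa$. The bound in [1] is a high power of both, and the tabular lower bound quoted there involves neither. We therefore ask: *how far can any algorithm, accelerated or not, reduce the dependence on $\mathrm d$ and $\kappa$?*

We prove that $\tilde\Omega(\mathrm d\kappa^{3/2}\epsilon^{-2})$ samples are necessary (Theorem 2). We also give an algorithm, Lazy Replay NPG (LR-NPG), that attains this rate (Theorem 1). The worst case over $\mathrm d$ is $\tilde\Theta(\kappa^{5/2}\epsilon^{-2})$.

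### 1.1 Challenges and Key Insights

Estimating one natural gradient to accuracy $\epsilon$ takes about $\mathrm d\kappa/\epsilon^2$ samples, and the ascent path has length $\tilde{\mathcal O}(\sqrt\kappa)$ in the Fisher metric. LR-NPG keeps one batch of trajectories and redraws a trajectory only when a policy update changes one of its actions. Each trajectory is then redrawn only $\tilde{\mathcal O}(\sqrt\kappa)$ times on average.

The lower bound forces the learner to pay $\mathrm d\kappa/\epsilon^2$ about $\sqrt\kappa$ times. We hide a sequence of codewords. Noisy data about one codeword are available only to a learner who knows a key of the previous one. Finding that key requires learning a constant fraction of the codeword. The main difficulty is to keep the policy class compatible at every policy that improves on the initial one, without leaking later codewords.

### 1.2 Related Works

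| Result | Leading term | Problem |
|---|---|---|
| PD-ANPG [1] | $\kappa(\mathrm d\kappa^3+D)^2c_{\rm slater}^{-2}\Gamma^7\epsilon^{-2}$ | CMDP |
| Variance-reduced PG [4] | $\kappa^3\Gamma^5\epsilon^{-2}$ | MDP |
| **LR-NPG (Theorem 1)** | $\mathrm d\kappa^{3/2}\Gamma^5\epsilon^{-2}$ | CMDP |
| Lower bound [4] | $\Gamma^2\epsilon^{-2}$ trajectories | MDP |
| **Lower bound (Theorem 2)** | $\mathrm d\kappa^{3/2}\Gamma^2\epsilon^{-2}$ | MDP and CMDP |

*Table 1: Sample complexities up to logarithms when $B=G=1$ in Assumption 2. Here $\Gamma=(1-\gamma)^{-1}$, and $D$ is the KL divergence between the optimal and initial policies. The first row is read from the appendix of [1]. The second substitutes the gradient domination constant $G/\mu_F$ into [4].*

**Upper bounds:** PD-ANPG extends the unconstrained method of [2]. The methods of [3, 4] use the gradient domination inequality of [8] and need no resets. Naskar et al. [5] showed that the standard assumptions cannot usefully hold on the whole parameter space (Remark 1).

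**Lower bounds:** Tabular CMDPs are treated in [6]. The closest parameterized lower bound is that of [4], which does not grow with $\mathrm d$ or $\kappa$.

**Techniques:** Fixing the simulator's randomness goes back to trajectory trees [10] and PEGASUS [11]. Our action coupling is correlated sampling [12], used in the spirit of lazy online learning [13]. Dual bisection appears in [9]. The hard instances borrow the chain principle from optimization lower bounds [14], and the keys use coset secret sharing [15, 16].

## 2 Formulation

A CMDP $(\mathcal S,\mathcal A,r,c,P,\gamma,\rho)$ has countably many states, finitely many actions, rewards in $[0,1]$ and costs in $[-1,1]$. Put $\Gamma=(1-\gamma)^{-1}$. For a utility $g$ and a stationary policy $\pi$, let $J_g^\pi$ be the expected discounted sum of $g$ from $\rho$. Let $A_g^\pi$ be the advantage, and let $d^\pi,\nu^\pi$ be the normalized state and state-action occupancy measures. The policy $\pi^*$ maximizes $J_r^\pi$ subject to $J_c^\pi\ge0$.

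For policies $\pi_\theta$ with $\theta\in\mathbb R^{\rm d}$, write $J_g(\theta)=J_g^{\pi_\theta}$, $\psi_\theta=\nabla_\theta\log\pi_\theta$ and $F(\theta)=\mathbf E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^{\rm T}]$. The policy gradient theorem and the performance difference lemma state that
$$\nabla J_g(\theta)=\mathbf E_{\nu^{\pi_\theta}}[\Gamma A_g^{\pi_\theta}\psi_\theta],\qquad J_g^{\pi^*}-J_g(\theta)=\mathbf E_{\nu^{\pi^*}}[\Gamma A_g^{\pi_\theta}].\tag1$$
The natural gradient of the Lagrange function is $\omega^*_{\theta,\lambda}=F(\theta)^{-1}\nabla J_{r+\lambda c}(\theta)$.

**Assumption 1.** Some $\bar\theta$ satisfies $J_c(\bar\theta)\ge c_{\rm slater}$, where $0<c_{\rm slater}\le\Gamma$.

Let $\lambda_{\max}=2\Gamma/c_{\rm slater}$. By strong duality [7, Lemma 3], some $\lambda^*\in[0,\lambda_{\max}/2]$ satisfies
$$J_r^\pi+\lambda^*J_c^\pi\le J_r^{\pi^*}\quad\text{for all }\pi.\tag2$$

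As in [1], the learner must return a random policy $\hat\pi$ with
$$\mathbf E[J_r^{\pi^*}-J_r^{\hat\pi}]\le\sqrt{\epsilon_{\rm bias}}+\epsilon,\qquad \mathbf E[-J_c^{\hat\pi}]\le(1-\gamma)c_{\rm slater}\sqrt{\epsilon_{\rm bias}}+\epsilon,\tag3$$
where $\epsilon_{\rm bias}$ is the approximation error in Assumption 3 below.

A sample is one draw from $\rho$ or from some $P(s,a)$. With *local access*, $s$ must have been observed before. The sampler of [1] also restarts from an observed state. With a *generative model*, $s$ is arbitrary.

## 3 Algorithm

A *scenario* consists of the following independent variables:

- a horizon $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$, and a state $s_0\sim\rho$;
- unit exponential variables $E_{t,a}$;
- next states $S_t(s,a)\sim P(s,a)$, for all $t,s,a$.

An entry $S_t(s,a)$ is sampled when it is first needed and is then stored. Local access suffices for this.

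> **Algorithm 1: Replay of a scenario at $\theta$**
> 1. For $t\le T$, set $a_t=\arg\min_aE_{t,a}/\pi_\theta(a|s_t)$. If $t<T$, set $s_{t+1}=S_t(s_t,a_t)$.
> 2. Return $\hat H=\Gamma g(s_T,a_T)\sum_{t\le T}\psi_\theta(s_t,a_t)$ and $\hat F=\psi_\theta(s_T,a_T)\psi_\theta(s_T,a_T)^{\rm T}$.

**Lemma 1.** *If $|g|\le1$ and the scores are bounded, then for fixed $\theta$,*
$$\mathbf E\hat H=\nabla J_g(\theta),\qquad\mathbf E\hat F=F(\theta),\qquad\mathbf E[\hat H\hat H^{\rm T}]\preceq\Gamma^3F(\theta).$$
*The trajectories replayed at fixed $\theta$ and $\theta'$ differ with probability at most $\Gamma\,\mathbf E_{s\sim d^{\pi_\theta}}\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_1$.*

> **Algorithm 2: LR-NPG for a utility $g$**
> 1. Create $n$ scenarios. Let $\mathcal G=\theta_0+\frac{\eta}{5\sqrt{\rm d}}\mathbb Z^{\rm d}$.
> 2. For $k=0,\dots,K-1$:
>    - Replay at $\theta_k$ the scenarios with $T\le T_0$. Let $\bar H,\bar F$ be the sums of their outputs divided by $n$.
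>    - If $\bar F$ is singular or $\|\bar H\|_{\bar F^{-1}}\le\alpha$, return $\theta_k$.
>    - Let $\theta_{k+1}$ be a point of $\mathcal G$ nearest to $\theta_k+\eta\bar F^{-1}\bar H/\|\bar H\|_{\bar F^{-1}}$.
> 3. Return $\theta_K$.

The constraint is handled by a search over $\lambda$ with tolerance $\varepsilon=\epsilon/7$. Let $\theta_\lambda$ be the output of Algorithm 2 for $g=(r+\lambda c)/(1+\lambda)$. Let $\hat c_\lambda$ estimate $J_c(\theta_\lambda)$ to within $\varepsilon$ from fresh rollouts.

1. If $\hat c_0\ge-3\varepsilon$, return the policy found for $\lambda=0$.
2. Otherwise, if $\hat c_{\lambda_{\max}}<-3\varepsilon$, return the policy found for $\lambda_{\max}$.
3. Otherwise, bisect to find $\lambda_-<\lambda_+\le\lambda_-+\varepsilon/\Gamma$ with $\hat c_{\lambda_-}<-3\varepsilon\le\hat c_{\lambda_+}$. Randomize between these two policies so that the mean estimated cost is $-3\varepsilon$.

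## 4 Analysis

**Assumption 2.** For all $(s,a)$, the map $\theta\mapsto\psi_\theta(s,a)$ is bounded by $G$ and is $B$-Lipschitz.

**Assumption 3.** If $\lambda\in[0,\lambda_{\max}]$ and $J_{r+\lambda c}(\theta_0)\le J_{r+\lambda c}(\theta)\le J^{\pi^*}_{r+\lambda c}$, then
$$\mathbf E_{\nu^{\pi^*}}\big[(\Gamma A^{\pi_\theta}_{r+\lambda c}-\psi_\theta\cdot\omega^*_{\theta,\lambda})^2\big]\le\epsilon_{\rm bias}.$$

**Assumption 4.** $F(\theta)\succeq\mu_FI$ for all $\theta$.

**Remark 1.** These are the assumptions of [1], except that [1] imposes Assumption 3 at every $\theta$. In that case, [5, Theorem 3.5] gives $J^{\pi^*}_{r+\lambda c}-J_{r+\lambda c}(\theta)\le\sqrt{\epsilon_{\rm bias}}$ for all $\theta$. Taking $\lambda\in\{0,\lambda_{\max}\}$ and using (2), the initial policy already satisfies (3). A lower bound therefore requires a restricted assumption. Our upper bound still covers every instance allowed in [1].

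Put $\kappa=G^2/\mu_F$ and $b=1+B/G^2$. Taking the trace of $F$ gives $\kappa\ge\mathrm d$. From now on, we rescale $\theta$ so that $G=1$.

### 4.1 Gradient Domination in the Fisher Metric

Fix $g=(r+\lambda c)/(1+\lambda)$ and define $\Delta(\theta)=J_g^{\pi^*}-J_g(\theta)-\sqrt{\epsilon_{\rm bias}}/(1+\lambda)$.

**Lemma 2.** *Under Assumptions 2–4, $J_g$ is $b\Gamma^2$-smooth. If $J_g(\theta)\ge J_g(\theta_0)$, then $\Delta(\theta)\le\sqrt\kappa\,\|\nabla J_g(\theta)\|_{F(\theta)^{-1}}$.*

### 4.2 Uniform Accuracy of the Replayed Estimates

The iterates depend on the scenarios, so the estimates must be accurate at all grid points at once. For a failure probability $\delta$ and a large absolute constant $C$, set
$$\alpha=\frac{\varepsilon}{\sqrt\kappa},\qquad\eta=\frac{\alpha}{10b\kappa\Gamma^2},\qquad K=\Big\lceil\frac{2\sqrt\kappa}{\eta}\log\frac\Gamma\varepsilon\Big\rceil,$$
$$T_0=\Big\lceil C\Gamma\log\frac{\kappa\Gamma}\varepsilon\Big\rceil,\qquad\iota=C\mathrm d\log\frac{2\kappa K}\delta,\qquad n=\Big\lceil\frac{C\iota\kappa\Gamma^2T_0}{\varepsilon^2}\Big\rceil.$$

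**Lemma 3.** *Under Assumptions 2 and 4, with probability at least $1-\delta$, the following hold for all $\theta,\theta'\in\mathcal G$ within distance $1.2\sqrt\kappa\eta K$ of $\theta_0$. Here $F=F(\theta)$.*

*(a) At $\theta$, we have $\|\bar H-\nabla J_g\|_{F^{-1}}\le\alpha/10$ and $0.9F\preceq\bar F\preceq1.1F$.*

*(b) If $\|\theta'-\theta\|_F\le1.2\eta$, at most $6n\Gamma\eta+\iota$ trajectories differ between $\theta$ and $\theta'$.*

**Corollary 1.** *Under Assumptions 2–4 and on this event, Algorithm 2 returns $\theta$ with $\Delta(\theta)\le2\varepsilon$. It uses at most $(T_0+1)(n+6n\Gamma\eta K+\iota K)$ samples.*

### 4.3 Objective and Constraint Violation Rates

**Theorem 1.** *Under Assumptions 1–4, for $\epsilon\in(0,1]$, LR-NPG with the search over $\lambda$ achieves (3) using local access and*
$$\tilde{\mathcal O}\big(\mathrm d\kappa^{3/2}\Gamma^5\epsilon^{-2}+b\,\mathrm d\kappa^2\Gamma^3\epsilon^{-1}\big)$$
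*expected samples. The hidden factor is polylogarithmic in $\kappa,\Gamma,b,1/\epsilon$ and $\lambda_{\max}$.*

## 5 Lower Bound

Let $G=B=1$, $\gamma\in[1/2,1)$ and $\epsilon\in(0,1/50]$. For a large absolute constant $C_1$, assume
$$L=C_1\log(\kappa\Gamma/\epsilon),\qquad L\le\mathrm d\le\kappa/100,\qquad\kappa\ge L^{24}.\tag4$$
The constant $C_1$ is chosen last, and constants in $\mathcal O(\cdot)$ do not depend on it.

### 5.1 Keys That Are Expensive to Learn

Let $p=\lfloor(\mathrm d-1)/2\rfloor$, and let $N$ be the least power of two above $(\kappa\Gamma/\epsilon)^5$.

**Lemma 4.** *There are an absolute constant $c_0>0$, a set $\mathcal U\subset\{\pm p^{-1/2}\}^p$ with pairwise distances at least $1$, and a map $h:\mathcal U\to[N]$ with the following property. Draw $u$ uniformly from $\mathcal U$, and let coin $j$ have mean $\frac12+\zeta\,{\rm sign}(u_j)$, where $\zeta\le1/4$. A procedure that adaptively makes at most $c_0p/\zeta^2$ flips and lists $Q$ guesses includes $h(u)$ with probability at most $Q/N+e^{-c_0p}$.*

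We call $h(u)$ the *key* of $u$.

### 5.2 The Hard Instances

Set $\bar\gamma=\gamma/(1+\gamma)$ and
$$m=\lfloor\sqrt\kappa/L^{12}\rfloor,\quad R=\sqrt\kappa L^3,\quad Y=\sqrt\kappa/L^9,\quad M_0=100\epsilon,\quad M=M_0/L,$$
$$v=M_0L^3,\quad U=\mu_FvR,\quad\beta=\frac{MR}v,\quad\beta_0=\frac{M_0R}v,\quad\zeta=\frac{16\,\mathrm dLU}{\Gamma\bar\gamma p}.$$
Then $ULY=M/L$, $\beta\ge L^{11}$ and $\zeta=\Theta(\epsilon L^7/(\Gamma\sqrt\kappa))$.

An instance is a sequence $\mathbf u=(u_1,\dots,u_m)\in\mathcal U^m$. One further codeword $u_0$ is public. The cost is $c\equiv1$.

Write $\theta=Rx$ with $x=(\phi,y_0,y_1)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$. Block subscripts are read modulo 2. If $\mathrm d$ is even, one extra coordinate enters only component 1 below, and we ignore it. The initial point is $x_0=(0,u_0,0)$.

The scalar $\phi$ acts as a clock. The block $y_i$ will have to stay near $u_i$ between the times
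$$\phi_i^-=(7i-4)L^2\quad\text{and}\quad\phi_i^+=(7i+4)L^2,\qquad\text{except that }\phi_m^+=\infty.$$
Put $\phi^\star=7mL^2$.

**Auxiliary functions.** Fix a smooth nondecreasing function $\mathsf s$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

- Let $w_i(\phi)=\mathsf s(6-|\phi/L^2-7i|)$ for $0\le i<m$, and $w_m(\phi)=\mathsf s(\phi/L^2-7m+6)$.
- Let ${\rm cl}$ be the identity on $[-2,L]$ and locally constant outside $[-3,L+1]$, with $0\le{\rm cl}'\le1$ and ${\rm cl}''=\mathcal O(1)$. Put $\ell_u(y)={\rm cl}(\log(4\|y-u\|))$ and $\ell_\bot\equiv L$. Abbreviate $\ell_i=\ell_{u_i}(y_i)$.
- Let $W(t)=\int_{-\infty}^t\mathsf s(Lt'+3)\,dt'$. Let $\chi(t)=\mathsf s(\log(1/t)/\log L)$ for $t>0$, and $\chi(t)=1$ otherwise.

The clock may have to wait at $\phi_i^-$ for $y_i$ to arrive. The following function measures progress with that wait deducted:
$$z(x)=\phi-\sum_{i=1}^m\chi(\phi-\phi_i^-)\,W(\phi-\phi_i^-+\ell_i).$$
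Its $i$th term vanishes unless $-L-2\le\phi-\phi_i^-\le1$, so at most one term is active.

**Hub states.** The process starts uniformly on hub states $o_1,\dots,o_{\rm d}$. Every other state returns to a uniform hub in one step. An action at $o_j$ is a tuple whose components are independent under $\pi_\theta$:

1. A symbol $t\in\{0,1,2\}$ with probability $\frac2{27}(2+\cos(\tau\theta_j+2\pi t/3))^2$, where $\tau^2=9(1+\gamma)\mathrm d/(4\kappa)$. It has no effect and only supplies Fisher information.
2. A clock reading $\hat t=\lfloor\phi/L^2+Z/L^4\rfloor$, clipped to $\{0,\dots,7m-1\}$, where $Z$ is standard logistic.
3. Guesses $\hat a_0,\hat a_1\in[N]$, with $\Pr(\hat a_i=a)\propto\exp\big(L\sum_{u:h(u)=a}\mathsf s(5-10\|y_i-u\|)\big)$.
4. Variables $e_1,e_2,e_3\in\{\pm2\}$ with means $\tanh\frac\phi Y$, $\tanh\frac{\|y_0\|^2}{2LY}$ and $\tanh\frac{\|y_1\|^2}{2LY}$.
5. If coordinate $j$ lies in block $y_i$, variables $e_4,e_5\in\{\pm2\}$ with means $\sin(\sqrt p\,x_j/L)$ and $\sum_{i'\equiv i}w_{i'}(\phi)$.

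The hub reward is $\frac12+(1-\gamma^2)UY(e_1-Le_2-Le_3)$.

The indices $\lfloor\hat t/7\rfloor$ and $\lfloor\hat t/7\rfloor+1$ are called *current*. An action *names key $i$* if $\hat a_{i\bmod2}=h(u_i)$. The next state is chosen by one of four equally likely branches.

- **Coin branch.** Go to a state with reward $1$ or a state with reward $0$. Suppose that the action names at least one current key, and that $j$ lies in the block of the current index $i$. Then reward $1$ has probability $\frac12+\zeta\,{\rm sign}(e_4e_5u_{i,j})$. Otherwise it has probability $\frac12$.
- **Two gate branches, one per block.** Let $i$ be the block's current index. If $\hat t<7i-4$, go to a state with reward $M/\Gamma$. Otherwise go to the gate $(i,u_i)$ if key $i$ is named, and to the gate $(i,\bot)$ if not.
- **Room branch.** Go to the room $\mathbf u$ if key $m$ is named, and to a state with reward $0$ if not.

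**Gates and rooms.** There is a gate $(i,u)$ for each $0\le i\le m$ and $u\in\mathcal U\cup\{\bot\}$, and a room for each sequence in $\mathcal U^m$. These states have two actions. *Pass* pays $M/\Gamma$ at a gate and $M_0/\Gamma$ in a room, while *fail* pays nothing. Under $\pi_\theta$, the probability $q$ of passing is given by
$$\text{gate }(i,u):\quad 1-q=\frac1{1+X+X'},\quad X=e^{-\beta\ell_u(y_i)},\quad X'=e^{\beta(\phi-\phi_i^+)};$$
$$\text{room}:\quad q=\frac1{1+X+X'},\quad X=e^{\beta_0\ell_m},\quad X'=e^{-\beta_0(z-\phi^\star)}.$$
Each room computes $z$ and $\ell_m$ from its own sequence.

All remaining states have one action. To obtain a common action set, duplicate actions and split their probabilities equally; this leaves the scores unchanged. The states, rewards and policy class are the same in all instances. Only the hub transitions depend on $\mathbf u$.

### 5.3 Verification of the Assumptions

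**Lemma 5.** *Every instance satisfies Assumptions 1, 2 and 4.*

In the next three lemmas, $J_r(\theta)\ge J_r(\theta_0)$.

**Lemma 6.** *(a) If $\phi_i^-+1/L\le\phi\le\phi_i^+-1/L$, then $\ell_i\le1/L$. (b) We have $\phi\ge-5L$, and $\|y_i\|^2\le5Y$ whenever $w_i(\phi)=1$.*

Call $x$ *waiting* if $|\phi-\phi_i^-|\le1/L$ and $\ell_i\ge-1/L$ for some $i\ge1$. Since $A_c=0$, the natural gradient does not depend on $\lambda$. Write it as $\omega^*=v(\dot\phi,\dot y_0,\dot y_1)$.

**Lemma 7.** *(a) We have $\|\dot y_i\|=\mathcal O(\min\{1+\|y_i\|,\sqrt{LY}\})$. If $w_i(\phi)=1$, then*
$$\|\dot y_i-(u_i-y_i)\|=\mathcal O((1+\|y_i\|)/L).$$
*(b) We have $\dot\phi=\mathcal O(\sqrt\kappa/L^5)$. If $x$ is not waiting, then $\dot\phi=\mathcal O(1)$. If in addition $\phi\le8mL^2$, then $\dot\phi=1+\mathcal O(1/L)$.*

**Lemma 8.** *For every optimal policy, Assumption 3 holds with $\sqrt{\epsilon_{\rm bias}}=\mathcal O(\epsilon/\log L)$.*

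### 5.4 The Minimax Rate

**Theorem 2.** *Under (4), there is a family of finite CMDPs with a common, known policy class that satisfies Assumptions 1–4 with $\sqrt{\epsilon_{\rm bias}}\le\epsilon$. Any algorithm that achieves (3) on this family uses*
$$\Omega\big(\mathrm d\kappa^{3/2}\Gamma^2\epsilon^{-2}L^{-26}\big)$$
*expected samples on some instance. This holds with a generative model, and the output may be any stationary policy.*

Consequently, for fixed $\gamma$ and $\epsilon\le\kappa^{-1/2}$ in the range (4), the minimax sample complexity is $\tilde\Theta(\mathrm d\kappa^{3/2}\epsilon^{-2})$ under both access models.

**Remark 2.** By Lemma 8, increasing $C_1$ makes $\sqrt{\epsilon_{\rm bias}}/\epsilon$ arbitrarily small. The lower bound therefore persists if (3) allows any fixed multiple of $\sqrt{\epsilon_{\rm bias}}$.

## 6 Conclusions and Limitations

The factor $\mathrm d^2\kappa^7$ in the PD-ANPG bound can be reduced to $\mathrm d\kappa^{3/2}$, and no form of acceleration reduces it further beyond logarithms. The constraint itself costs only a logarithmic factor.

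Several questions remain open. Our two bounds have horizon exponents 2 and 5, and we have not optimized the logarithms. The minimax rate is taken over all initializations, so bounds that depend on the initial KL divergence can be smaller when that divergence is small. Finally, LR-NPG stores states and returns to them later. We do not know whether its rate is attainable without resets.

## References

1. W. U. Mondal and V. Aggarwal. Sample-efficient constrained reinforcement learning with general parameterization. NeurIPS, 2024.
2. W. U. Mondal and V. Aggarwal. Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. AISTATS, 2024.
3. I. Fatkhullin, A. Barakat, A. Kireeva and N. He. Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. ICML, 2023.
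4. L. Cesani, M. Papini and M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
5. A. Naskar et al. Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.
6. S. Vaswani, L. F. Yang and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. NeurIPS, 2022.
7. D. Ding, K. Zhang, J. Duan, T. Başar and M. R. Jovanović. Convergence and sample complexity of natural policy gradient primal-dual methods for constrained MDPs. arXiv:2206.02346.
8. Y. Ding, J. Zhang and J. Lavaei. On the global optimum convergence of momentum-based policy gradient. AISTATS, 2022.
9. D. Ying, Y. Ding and J. Lavaei. A dual approach to constrained Markov decision processes with entropy regularization. AISTATS, 2022.
10. M. Kearns, Y. Mansour and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. NIPS, 1999.
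11. A. Y. Ng and M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. UAI, 2000.
12. J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. JACM, 2002.
13. A. Kalai and S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
14. Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.
15. L. H. Ozarow and A. D. Wyner. Wire-tap channel II. AT&T Bell Laboratories Technical Journal, 1984.
16. H. Chen, R. Cramer, S. Goldwasser, R. de Haan and V. Vaikuntanathan. Secure computation from random error correcting codes. EUROCRYPT, 2007.
17. R. Yuan, R. M. Gower and A. Lazaric. A general sample complexity analysis of vanilla policy gradient. AISTATS, 2022.

## A Proof of Lemma 1

For fixed $\theta$, the replay is an ordinary on-policy trajectory, and $(s_T,a_T)\sim\nu^{\pi_\theta}$. This gives $\mathbf E\hat F=F$. Writing $\psi_t=\psi_\theta(s_t,a_t)$, the likelihood-ratio formula gives
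$$\mathbf E\hat H=\sum_t\gamma^t\,\mathbf E\Big[g(s_t,a_t)\sum_{t'\le t}\psi_{t'}\Big]=\nabla J_g.$$
The scores are martingale differences. Hence $\mathbf E(w\cdot\hat H)^2\le\Gamma^2\sum_t\gamma^t\mathbf E(w\cdot\psi_t)^2=\Gamma^3w^{\rm T}Fw$ for every $w$.

Two distributions $\pi,\pi'$ that use the same exponential variables both select $a$ with probability
$$\Big(\sum_{a'}\max\Big\{\frac{\pi_{a'}}{\pi_a},\frac{\pi'_{a'}}{\pi'_a}\Big\}\Big)^{-1}\ge\frac{\min\{\pi_a,\pi'_a\}}{\sum_{a'}\max\{\pi_{a'},\pi'_{a'}\}}.$$
Summing over $a$ shows that they disagree with probability at most $\|\pi-\pi'\|_1$. A union bound along the trajectory at $\theta$ completes the proof. ∎

## B Proof of Lemma 2

Smoothness is proved as in [17]. Along a line with unit direction $w$, the probability $\mathsf p$ of a trajectory up to time $t$ satisfies, almost everywhere,
$$|\mathsf p''|\le\mathsf p\Big[\Big(\sum_{t'\le t}w\cdot\psi_{t'}\Big)^2+(t+1)B\Big].$$
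Summing over trajectories and times gives $|J_g''|\le\sum_t\gamma^t(t+1)b=b\Gamma^2$.

The second claim is trivial if $J_g(\theta)>J_g^{\pi^*}$. Otherwise, (1) and Assumptions 2–4 give
$$\Delta\le\mathbf E_{\nu^{\pi^*}}[\psi_\theta]\cdot F^{-1}\nabla J_g\le\sqrt\kappa\|\nabla J_g\|_{F^{-1}}.\qquad∎$$

## C Proof of Lemma 3

At most $(13\kappa K)^{\rm d}$ grid points are involved.

**(a)** Fix a grid point and a unit vector $w$.

- The variable $w^{\rm T}F^{-1/2}\hat H\,\mathbf 1\{T\le T_0\}$ is bounded by $\sqrt\kappa\Gamma(T_0+1)$ and has second moment at most $\Gamma^3$. Truncation changes its mean by at most $(\Gamma^3\gamma^{T_0})^{1/2}\le\alpha/40$.
- The variable $w^{\rm T}F^{-1/2}\hat FF^{-1/2}w\,\mathbf 1\{T\le T_0\}$ lies in $[0,\kappa]$ and has second moment at most $\kappa$. Its mean is within $\kappa\gamma^{T_0}\le1/40$ of $1$.

By Bernstein's inequality, their averages are within $\alpha/40$ and $1/40$ of their means, except with probability $4e^{-\iota}$. Take a union bound over the grid and over a $1/4$-net of the sphere of size $9^{\rm d}$. Passing from the net to the norm loses a factor of at most $2$.

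**(b)** Let $e=\theta'-\theta$. Then $\|e\|\le1.2\sqrt\kappa\eta\le1$, so
$$|\pi_{\theta'}/\pi_\theta-1|\le2|\log(\pi_{\theta'}/\pi_\theta)|\le2|\psi_\theta\cdot e|+B\|e\|^2.$$
By Lemma 1, a trajectory changes with probability at most $\Gamma(2\|e\|_F+B\|e\|^2)\le3\Gamma\eta$. By Chernoff's bound, more than $6n\Gamma\eta+\iota$ change with probability at most $e^{-\iota}$. Take a union bound over pairs of grid points. ∎

## D Proof of Corollary 1

At the current iterate, let $a=\|\nabla J_g\|_{F^{-1}}$ and $\bar a=\|\bar H\|_{\bar F^{-1}}$. Lemma 3(a) gives
$$0.94\bar a-0.1\alpha\le a\le1.05\bar a+0.1\alpha.$$

Suppose that the algorithm does not stop. Then $a\ge0.84\alpha$. The direction $w=\bar F^{-1}\bar H/\bar a$ satisfies $\|w\|_F\le1.06$ and $\nabla J_g\cdot w\ge\bar a-0.106\alpha\ge0.77a$.

Rounding moves the point by at most $\eta/10$, and $F\preceq I$. Hence $\|\theta_{k+1}-\theta_k\|_F\le1.2\eta$, and Lemma 2 gives
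$$J_g(\theta_{k+1})-J_g(\theta_k)\ge0.67\eta a-0.72\,b\Gamma^2\kappa\eta^2\ge\eta a/2.$$

By induction, all iterates lie in the region of Lemma 3 and satisfy $J_g\ge J_g(\theta_0)$. Therefore
$$\Delta(\theta_{k+1})\le\Big(1-\frac\eta{2\sqrt\kappa}\Big)\Delta(\theta_k).$$
Since $\Delta(\theta_0)\le2\Gamma$, we obtain $\Delta(\theta_K)\le2\varepsilon$. If the algorithm stops early, then $a\le2\alpha$, which also gives $\Delta\le2\varepsilon$.

An unchanged trajectory needs no new samples. Lemma 3(b) then gives the sample count. ∎

## E Proof of Theorem 1

The search makes $\mathcal O(\log(\lambda_{\max}\Gamma/\varepsilon))$ calls. Abort any call that exceeds the count in Corollary 1. Each $\hat c_\lambda$ averages $\tilde{\mathcal O}(\Gamma^2/\varepsilon^2)$ copies of $\Gamma c(s_T,a_T)$. Substituting the parameters gives the stated complexity.

Choose the total failure probability to be at most $\varepsilon/\Gamma$. Failure then adds at most $\varepsilon$ to each expectation in (3).

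On success, Corollary 1 and $J_c^{\pi^*}\ge0$ give
$$J_r(\theta_\lambda)\ge J_r^{\pi^*}-\sqrt{\epsilon_{\rm bias}}-2\varepsilon-\lambda\xi_\lambda,\qquad\text{where }\xi_\lambda=J_c(\theta_\lambda)+2\varepsilon.\tag5$$

*Case 1.* The gap is at most $\sqrt{\epsilon_{\rm bias}}+2\varepsilon$, and the violation is at most $4\varepsilon$.

*Case 2.* Here $\xi_{\lambda_{\max}}<0$, so the same gap bound holds. By (2), (5) and $\lambda_{\max}\ge2$, the violation is at most
$$\frac2{\lambda_{\max}}\big(\sqrt{\epsilon_{\rm bias}}+2(1+\lambda_{\max})\varepsilon\big)\le(1-\gamma)c_{\rm slater}\sqrt{\epsilon_{\rm bias}}+6\varepsilon.$$

*Case 3.* The mixture has cost in $[-4\varepsilon,-2\varepsilon]$, so its mean value of $\xi_\lambda$ is nonpositive. Its mean value of $\lambda\xi_\lambda$ is therefore at most $(\lambda_+-\lambda_-)(\Gamma+2\varepsilon)\le2\varepsilon$. By (5), the gap is at most $\sqrt{\epsilon_{\rm bias}}+4\varepsilon$. ∎

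## F Proof of Lemma 4

Let $s=\lfloor p/20\rfloor$, so that $\log_2N\le s$ by (4). Put $\alpha_0=1/500$. Over $\mathbb F_2$, draw uniform matrices $A_1$ and $A_2$ with $p$ rows, and with $s$ and $\log_2N$ columns respectively.

Some nonzero pair $(t,a)$ gives a word $A_1t+A_2a$ of weight below $p/4$ with probability at most $4^se^{-p/8}$. Some set of at most $\alpha_0p$ rows of $A_1$ is dependent with probability at most $(e/\alpha_0)^{\alpha_0p}2^{-s}$. These probabilities sum to less than one for large $p$. Fix matrices that avoid both events.

Identify bits with $\pm p^{-1/2}$. Let $\mathcal U=\{A_1t+A_2a\}$ and $h(A_1t+A_2a)=a$. The distances in $\mathcal U$ are at least $1$. Given $h(u)$, any $\lfloor\alpha_0p\rfloor$ coordinates of $u$ are independent and uniform.

Let $k=\lfloor\alpha_0^2/(128\zeta^2)\rfloor$. By Pinsker's inequality, the two possible laws of the first $k$ flips of a coin have total variation distance $\varrho\le\sqrt{8k}\,\zeta\le\alpha_0/4$. Write these laws as $(1-\varrho)\mathsf P_0+\varrho\,\mathsf P_\pm$.

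We can simulate the procedure while reading $u_j$ in only two cases: when coin $j$ uses the second mixture component, and when it is flipped more than $k$ times. By Hoeffding's inequality, the first case covers at most $\alpha_0p/2$ coordinates, except with probability $e^{-\alpha_0^2p/8}$. With $c_0=\alpha_0^3/256$, the second case also covers at most $\alpha_0p/2$.

Abort the simulation if it would read more than $\alpha_0p$ coordinates. Its transcript is then independent of the uniform variable $h(u)$, so its guesses succeed with probability at most $Q/N$. ∎

## G Proof of Lemma 5

Assumption 1 holds because $c\equiv1$.

Component 1 has score at most $2\tau<1/2$ and log-Hessian at most $2\tau^2$. Its Fisher information is exactly $4\tau^2/9$. Each hub has occupancy $1/((1+\gamma)\mathrm d)$, so this component contributes exactly $\mu_FI$ to $F$. This proves Assumption 4.

The other log-probabilities have the following derivative bounds with respect to $x$. For the reading, we use that each bin probability is a constant times at most two logistic functions.

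| Component or state | Gradient | Hessian |
|---|---|---|
| Reading, guesses, $e_1,e_2,e_3,e_5$ | $\mathcal O(L^2)$ | $\mathcal O(L^4)$ |
| $e_4$, in coordinate $j$ only | $\mathcal O(\sqrt p/L)$ | $\mathcal O(p/L^2)$ |
| Gate | $\mathcal O(\beta)$ | $\mathcal O(\beta^2)$ |
| Room | $\mathcal O(\beta_0L^2)$ | $\mathcal O(\beta_0^2L^4)$ |

The last row uses $\|\nabla z\|=\mathcal O(L^2)$ and $\|\nabla^2z\|=\mathcal O(L^3)$. Dividing the two columns by $R$ and $R^2$ makes every entry $\mathcal O(1/L)$. This proves Assumption 2. ∎

We record two consequences. The hub components are independent, and each depends on one block only. The hubs therefore contribute
$$\mu_FI+E,\qquad\text{with }E\text{ block diagonal and }\|E\|=\mathcal O(\mu_F/L^2),\tag6$$
to $F$. Moreover, for every $\omega$,
$$\frac1{\rm d}\sum_j\max_a(\psi_\theta(o_j,a)\cdot\omega)^2=\mathcal O(\mu_F\|\omega\|^2).\tag7$$

## H Proof of Lemma 6

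Call a quantity *negligible* if it is at most $e^{-L}(\kappa\Gamma/\epsilon)^{\mathcal O(1)}$. For large $C_1$, such quantities are smaller than every other error term below. Two events have negligible probability:

- the reading noise, measured in units of $\phi$, exceeds $1/L$;
- key $i$ is not named although $\|y_i-u_i\|\le0.4$. This condition holds in particular when $\ell_i\le1/L$.

Define
$$f_0(x)=Y\tanh\frac\phi Y-LY\sum_{i=0}^1\tanh\frac{\|y_i\|^2}{2LY},\qquad {\rm lin}_u(y)=\frac L{\sqrt p}\sum_ju_j\sin\frac{\sqrt p\,y_j}L.$$
Then $|{\rm lin}_u|\le L$, $\|\nabla{\rm lin}_u\|\le1$ and $\|\nabla{\rm lin}_u(y)-u\|\le\|y\|/L$.

Summing the rewards gives
$$J_r(\theta)={\rm const}+U(f_0+f_1)-\frac{\bar\gamma M}4(\mathsf f_0+\mathsf f_1)+\frac{\bar\gamma M_0}4\Pr(\text{key }m\text{ is named})\,q_{\mathbf u}.\tag8$$
Here $\mathsf f_0,\mathsf f_1$ are the failure probabilities in the two gate branches, and $q_{\mathbf u}$ is the pass probability in room $\mathbf u$. The coin branch contributes
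$$f_1=\mathbf E\Big[\mathbf 1\{\text{a current key is named}\}\sum_{i\text{ current}}{\rm lin}_{u_i}(y_i)\sum_{i'\equiv i}w_{i'}(\phi)\Big],\qquad|f_1|\le2L.$$
At $x_0$, both failure probabilities are negligible. Since $z\le\phi$, the probability $q_{\mathbf u}$ is negligible if $\phi\le\phi^\star-1$ or $\ell_m>1/L$.

**(a)** Suppose that $\ell_i>1/L$ in the stated interval. Then that block's gate branch fails except with negligible probability. The room term is also negligible, because either $i=m$ or $\phi\le\phi^\star-3L^2$. By (8),
$$J_r(\theta)-J_r(\theta_0)\le2UY-M/13<0,$$
a contradiction.

**(b)** Suppose that $\phi\le\phi^\star-1$. Then (8) gives $f_0(x)\ge-4L-1$. As $Y\ge L^3$, this implies $\phi\ge-5L$ and $\|y_i\|^2\le5Y$ for both blocks. If instead $\phi>\phi^\star-1$, only $w_m$ is nonzero, and (a) gives $\|y_m\|\le2$. ∎

## I Proof of Lemma 7

Let $f=f_0+\sum_iw_i(\phi)\,{\rm lin}_{u_i}(y_i)$. Define a reference vector $\bar\omega=v(\bar\phi,\bar y_0,\bar y_1)$ as follows.

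- Take $\bar\phi=1$ if $\phi\le8mL^2$, and $\bar\phi=\partial_\phi f$ otherwise.
- If $w_i(\phi)=1$, take $\bar y_i=u_i-y_i$. In a block with no such index, take the gradient of $f$ in that block.

Lemma 6(b), together with $mL^2\le Y/L$ and $w_i'=\mathcal O(L^{-2})$, gives
$$|\bar\phi-\partial_\phi f|=\mathcal O(1/L),\qquad\|\bar y_i-\nabla_{y_i}f\|=\mathcal O(\min\{\|y_i\|,\sqrt Y\}/L).\tag9$$
Also, $\bar\phi=\mathcal O(1)$ and $\|\bar y_i\|=\mathcal O(\min\{1+\|y_i\|,\sqrt{LY}\})$.

Using (1), we split $F(\omega^*-\bar\omega)=\nabla J_r-F\bar\omega$ over the states.

**Step 1: Hubs.** Their contribution to $\nabla J_r$ is the gradient of (8) with the gate and room policies frozen. Scores are bounded, so events of negligible probability contribute negligibly.

*Coin branch.* Each interval $[7iL^2,7(i+1)L^2]$ is covered, with a margin, by the intervals of Lemma 6(a) for $i$ and $i+1$. The two clipped ends are covered by those for $0$ and $m$. A current key is thus named except with negligible probability. A block's current index changes only where all its $w_i$ vanish. We may therefore replace $\nabla(f_0+f_1)$ by $\nabla f$.

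*Gate branches.* If $\|y_i-u_i\|\le0.4$, the guess is correct except with negligible probability. Otherwise, the gates $(i,u_i)$ and $(i,\bot)$ have negligibly different values. In both cases the guess contributes negligibly.

The reading changes a branch's value only across the thresholds $7i-4$ and $7i+7$. Near the second threshold, the gate fails with negligible probability. The first contributes negligibly unless $x$ is waiting. In that case, it contributes $\mathcal O(ML^2/R)$, in the clock coordinate only.

*Room branch.* Either $q_{\mathbf u}$ is negligible, or $\ell_m\le1/L$ and the law of the guess is locally constant.

By (6), the hub part of $\nabla J_r-F\bar\omega$ is, up to negligible terms,
$$\mu_F(v\nabla_xf-\bar\omega)-E\bar\omega+\mathbf 1\{x\text{ is waiting}\}\,\mathcal O(ML^2/R)\,\mathbf e_\phi,\tag{10}$$
where $\mathbf e_\phi$ is the unit vector of the clock coordinate.

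**Step 2: Gates and the room.** Only the gates $(i,u_i)$, the gates $(i,\bot)$ and the room $\mathbf u$ are reachable. Let $(M',\varphi)=(M,\phi)$ at a gate and $(M_0,z)$ in the room. Let $\ell$ be the function appearing in that state's $X$.

For any $\omega=v\dot x$, let dots denote derivatives along $\dot x$. Direct differentiation gives
$$\Gamma A-\psi\cdot\omega=(\mathbf 1\{\text{pass}\}-q)\,M'\,\frac{X(1+\dot\ell)+X'(1-\dot\varphi)}{X+X'}.\tag{11}$$
In $\nabla J_r-F\bar\omega$, the factors $1+\dot\ell$ and $1-\dot\varphi$ therefore carry the weights
$$\frac X{(1+X+X')^2}\le\min\{X,1/X\},\qquad\frac{X'}{(1+X+X')^2}\le\min\{X',1/X'\}.$$

A gate with index $i$ is visited with negligible probability if $\phi<\phi_i^--1$. Both of its weights are negligible if $\phi>\phi_i^++1$. Between these times, $w_i=1$.

Both weights of the room are negligible if $\phi\le\phi^\star-1$. Otherwise, $w_m=1$ and $z=\phi$.

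In the remaining cases, differentiate along $\bar\omega$. We have $\dot\ell=-1$ unless $\ell$ is clipped or equals $\ell_\bot$, and then $\min\{X,1/X\}$ is negligible. We have $\dot\varphi=1$ unless $\phi>8mL^2$, and then $\min\{X',1/X'\}$ is negligible. Thus all these states contribute negligibly.

**Step 3: Solving by blocks.** The Fisher entries that a gate or the room creates between different blocks are negligible unless both of its weights are non-negligible. That requires $|\ell_i|\le1$ and $|\phi-\phi_i^+|\le1$ at a gate, or $|\ell_m|\le1$ and $|\phi-\phi^\star|\le1$ in the room.

In that situation, merge the clock with the block concerned. That block has norm at most $2$, and $x$ is not waiting. By (9), the vector (10) is then $\mathcal O(\mu_Fv/L)$ on the merged block.

After this merger, $F$ is block diagonal up to negligible entries, and each block is at least $\mu_FI$. Both $\omega^*$ and $\bar\omega$ are polynomially bounded. Hence each block of $\omega^*-\bar\omega$ has norm at most $\kappa$ times that of the same block of (10), plus a negligible term.

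The claims now follow from (6), (9) and $\kappa ML^2/(Rv)=\sqrt\kappa/L^5$. ∎

## J Proof of Lemma 8

An optimal policy passes at every gate and room that it visits. It also names key $m$, because $M_0=LM$ outweighs all other differences between hub actions. We bound the residual $\Gamma A-\psi\cdot\omega^*$ for such actions. It is zero at states with one action. Dots now refer to $\omega^*$.

By Lemma 7(a), $\dot\ell_i=\mathcal O(1)$ for every $i$. Lemma 6(b) rules out upper clipping when $w_i=1$, so
$$\dot\ell_i=-1+\mathcal O(1/L)\qquad\text{if }w_i(\phi)=1\text{ and }\ell_i>-2.\tag{12}$$

**Hubs.** The product $q_{\mathbf u}\Pr(\text{key }m\text{ is not named})$ is negligible, so $\Gamma A=\mathcal O(M)$. By (7) and Lemma 7, the mean square of $\psi\cdot\omega^*$ is
$$\mathcal O\big(\mu_Fv^2(\kappa/L^{10}+LY)\big)=\mathcal O(M^2).$$

**Gates.** If $x$ is not waiting, (11) is $\mathcal O(M)$. If it is waiting, then $|\phi-\phi_i^+|\ge L^2-1$ for every $i$, while $\ell\le L+1$. The factor $(1-q)X'/(X+X')$ is then negligible, so (11) is again $\mathcal O(M)$.

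**Room.** Here (11) equals
$$M_0\big[qX(1+\dot\ell_m)+qX'(1-\dot z)\big],\qquad\text{with }qX,\,qX'\le1.$$
Since $qX\le\min\{X,X/X'\}$, the first term is negligible unless $\ell_m\ge-1$ and $\phi\ge\phi^\star-L-2$. In that case, it is $\mathcal O(M_0/L)$ by (12).

The second term is negligible if $\phi>8mL^2$. For smaller $\phi$, we show that $\dot z=1+\mathcal O(1/\log L)$.

If no term of $z$ is active, then $x$ is not waiting and $\dot z=\dot\phi=1+\mathcal O(1/L)$.

Suppose that term $i$ is active, and put $t=\phi-\phi_i^-$. Then $w_i=1$ and $\ell_i>-2$, so (12) applies. We have
$$\dot z=(1-\chi W')\dot\phi-\chi W'\dot\ell_i-\chi'W\dot\phi.$$
If $x$ is waiting, then $\chi=W'=1$ and $\chi'=0$. Thus $\dot z=-\dot\ell_i=1+\mathcal O(1/L)$.

If $x$ is not waiting, the first two terms sum to $1+\mathcal O(1/L)$. The last term vanishes unless $1/L<t<1$. In that range, Lemma 6(a) gives $W\le t+4/L\le5t$, while $|\chi'|=\mathcal O(1/(t\log L))$. The last term is therefore $\mathcal O(1/\log L)$.

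The root mean square residual is thus $\mathcal O(M+M_0/\log L)=\mathcal O(\epsilon/\log L)$. ∎

## K Proof of Theorem 2

Lemmas 5 and 8 establish the assumptions.

Draw $u_1,\dots,u_m$ independently and uniformly from $\mathcal U$. Set $n_0=\lfloor c_0p/\zeta^2\rfloor$ and $Q=mn_0-1$. Suppose that an algorithm uses at most $Q/10$ expected samples on every instance. By Markov's inequality, stopping it after $Q$ samples changes its output with probability at most $1/10$.

Append one query at a uniform hub, with an action drawn from the output policy. We bound the probability that any of these queries names key $m$.

Call a query an *$i$-flip* if its answer uses a coin biased by $u_i$. A query is an $i$-flip for at most one $i$, and such a query must name key $i-1$, $i$ or $i+1$.

For $i\ge1$, let $\mathcal E_i$ be the event that key $i$ is named, that it is first named no later than key $m$, and that fewer than $n_0$ $i$-flips precede this query.

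Condition on all codewords except $u_i$. Until key $i$ or key $m$ is named, the answers depend on $u_i$ only through $i$-flips. We can therefore simulate the algorithm with the coins of Lemma 4, treating all its guesses of key $i$ as wrong. The simulation is exact up to the first correct guess. Hence
$$\Pr\Big(\bigcup_i\mathcal E_i\Big)\le m\Big(\frac{Q+1}N+e^{-c_0p}\Big)\le\frac1{10}.$$

Suppose that no $\mathcal E_i$ occurs and that key $m$ is named. Then $n_0$ earlier queries were $m$-flips, and they named key $m-1$. Before key $m-1$ was first named, there were $n_0$ $(m-1)$-flips. They named neither key $m-1$ nor key $m$, so they named key $m-2$. Continuing downward gives $mn_0>Q$ earlier queries, which is impossible.

The original algorithm's output therefore names key $m$ with probability at most $1/5$. An optimal policy gains $\bar\gamma M_0/4\ge M_0/12$ from the room. All other contributions differ between policies by $\mathcal O(M)$. Thus on some instance the expected gap is at least
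$$\frac45\cdot\frac{M_0}{12}-\mathcal O(M)>2\epsilon\ge\sqrt{\epsilon_{\rm bias}}+\epsilon.$$
This contradicts (3). Finally,
$$Q/10=\Omega(m\,\mathrm d/\zeta^2)=\Omega\big(\mathrm d\kappa^{3/2}\Gamma^2\epsilon^{-2}L^{-26}\big).\qquad∎$$
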